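# Minimax Rates for Learning a Distance Metric by Empirical Loss Minimization under Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bian and Tao showed that a Mahalanobis metric learned by empirical loss minimization is consistent when the instances have a finite fourth moment, for a fixed dimension $p$ and a fixed bound $\alpha$ on the metric. We determine the optimal rate in their framework as a function of the sample size $n$, of $p$ and $\alpha$, and of the number of finite moments. With $2s>2$ moments and $s'=s/(s-1)$, the minimax excess risk is, up to absolute constants,

$$\min\big\{1,(N/n)^{1/\max\{2,s'\}}\big\},\qquad N=p\alpha\min\{\alpha,\sqrt p\}+p\alpha^{s'}.$$

This holds for the hinge and smoothed hinge losses whenever $p\ge3$ and $\alpha$ exceeds an absolute constant, and for the log loss whenever $\alpha$ exceeds a constant multiple of $\sqrt p\ln n$. Every empirical risk minimizer attains the rate once $n\ge N\ln^4n$. We also give an estimator that attains it at every sample size, and one that needs no prior bound on the metric.

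## 1 Introduction

Nearest-neighbor rules and clustering methods depend on the distance they are given, and many algorithms learn this distance from labeled data [Xing *et al.*, 2002; Weinberger *et al.*, 2006; Davis *et al.*, 2007]. An early statistical guarantee is Theorem 3.3 of [Bian and Tao, 2011]. There, a convex loss is averaged over all training pairs and minimized over metrics $0\preceq M\preceq\alpha I$ and thresholds $0\le c\le\alpha$, for a sufficiently large $\alpha$. The minimizer is consistent under a fourth moment condition, but its dependence on $p$, $\alpha$ and the tails is not quantified.

Later analyses mostly concern bounded instances. On this constraint set, the bounds of [Cao *et al.*, 2016] and [Verma and Branson, 2015] have order $\alpha\sqrt{p/n}$. The latter work also shows that the factor $p$ is needed for a clipped loss. For independent pairs and fixed norm bounds, [Alishahi *et al.*, 2023] obtain a sample size nearly quadratic in $p$. The general analysis of empirical minimizers in [Carmon *et al.*, 2024] again has leading term $\alpha\sqrt{p/n}$ here.

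The closest recent result is the small-loss regret bound of [Sakaue, 2026]; see also [Abernethy *et al.*, 2019]. Applied to disjoint pairs of bounded instances, it yields an estimator with excess risk of order $\sqrt{\alpha p^{3/2}/n}$, so we do not claim the existence of such an estimator as new. That result requires bounded gradients and uses a specially designed online algorithm. Its lower bounds concern general convex loss sequences.

This paper gives the minimax rate under every moment condition above the second, and shows that the original estimator of Bian and Tao attains it. The sample size necessary and sufficient for a small excess risk $\epsilon$ is as follows.

| Instances | Sample size, up to absolute constants |
|---|---|
| $2s$ moments, $1<s\le2$ | $p(\alpha/\epsilon)^{s'}$ |
| $2s$ moments, $2\le s<\infty$ | $(p\alpha\min\{\alpha,\sqrt p\}+p\alpha^{s'})/\epsilon^2$ |
| bounded | $p\alpha\min\{\alpha,\sqrt p\}/\epsilon^2$ |

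Thus $p\alpha^2/\epsilon^2$ is the right answer at exactly four moments. With any higher moment, it is too large by a polynomial factor when $\alpha\gg\sqrt p$. No curvature or low-noise condition is used, and the lower bound needs only two classes.

We first control the empirical risk, and then prove the rate for the learned metric (Theorem 3.5) and the matching lower bound (Theorem 3.6). Two example algorithms follow. The first removes a lower-order term from the rate, and the second removes the need to know $\alpha$.

## 2 Loss Function based Metric Learning

Let $(x_i,y_i)$, $i\le n$, be i.i.d. from a distribution $P$ on $\mathbb R^p\times\mathcal Y$, where $\mathcal Y$ is finite and $n\ge4$. For a pair of examples, put $r=1$ if $y=y'$ and $r=-1$ otherwise, and let

$$z=x-x',\qquad W=1+\|z\|^2.$$

The letter $C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to absolute constants.

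### 2.1 Empirical Risk

Write $X=\mathrm{diag}(M,c)$ and $A=\mathrm{diag}(-zz^T,1)$. The decision function and its loss are

$$f_X=\langle A,X\rangle=c-z^TMz,\qquad \ell_X=\ell(rf_X).$$

For a symmetric function $\phi$ of a pair, let $P\phi$ be its expectation and $U_n\phi$ its average over all training pairs. Let $P_m\phi$ be its average over $m=\lfloor n/2\rfloor$ fixed disjoint pairs. The expected and empirical risks are $\mathcal R(X)=P\ell_X$ and $\hat{\mathcal R}(X)=U_n\ell_X$.

Since $U_n$ is the average of $P_m$ over all permutations of the sample, Jensen's inequality gives the standard reduction [Clémençon *et al.*, 2008]

$$\mathbb E\sup_X(a_X+U_n\phi_X)\le\mathbb E\sup_X(a_X+P_m\phi_X)\tag{1}$$

for any deterministic numbers $a_X$.

### 2.2 Metric Estimation

Fix $\alpha\ge1$ and let $\mathcal Q=\{\mathrm{diag}(M,c):0\preceq M\preceq\alpha I,\ 0\le c\le\alpha\}$. Let $X^\star$ minimize $\mathcal R$ on $\mathcal Q$, and let $\hat X$ be any measurable minimizer of $\hat{\mathcal R}$ on $\mathcal Q$. Put $\mathcal R^\star=\mathcal R(X^\star)$ and $\mathcal E(X)=\mathcal R(X)-\mathcal R^\star$. On $\mathcal Q$, both $|f_X|$ and $|f_X-f_{X^\star}|$ are at most $\alpha W$.

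The next two assumptions apply unless stated otherwise.

**Assumption 2.1.** *For some $s\in(1,\infty]$, $P$ belongs to the class $\mathcal P_s$ of distributions with $\mathbb E\|x\|^{2s}\le1$. For $s=\infty$, this means $\|x\|\le1$ almost surely.*

**Assumption 2.2.** *The loss is convex and satisfies $\max\{0,-v\}\le\ell(v)\le\max\{0,-v\}+1$.*

Assumption 2.2 gives $\mathcal R^\star\le\ell(0)\le1$. It covers the hinge loss $\max\{0,1-v\}$ and both examples of Bian and Tao. These are the log loss $\ln(1+e^{-v})$ and the smoothed hinge loss, which equals $1/2-v$ for $v<0$ and $\max\{0,1-v\}^2/2$ for $v\ge0$.

With $s'=s/(s-1)$, and $s'=1$ when $s=\infty$, define

$$\tau=\max\{2,s'\},\qquad N=p\alpha\min\{\alpha,\sqrt p\}+p\alpha^{s'},\qquad\rho_n=\min\{1,(N/n)^{1/\tau}\}.$$

Assumption 2.1 gives $\|W\|_{L^s}\le5$. Hence, for $s\ge2$,

$$\alpha^2\,\mathbb E[W^2\mathbf 1\{W>w_0\}]\le25\alpha^{s'},\qquad\text{where }w_0=5\alpha^{s'-1}.\tag{2}$$

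Call a convex function $\psi:\mathbb R\to\mathbb R$ *admissible* if each supporting line $t\mapsto at+b$ has $|a|,|b|\le1$. In that case, for $X\in\mathcal Q$ and $a\in\partial\psi(t)$,

$$|\psi(f_X)|\le2\alpha W,\qquad |at|\le|\psi(t)|+1.\tag{3}$$

Following [Carmon *et al.*, 2024], we split the loss into a tangent part and a nonnegative remainder.

**Property 2.3.** *We can write $\ell_X=\phi_X+D_X$, with $\phi_X$ affine in $X$ and $D_X\ge0$, so that $PD_X\le\mathcal E(X)$ on $\mathcal Q$. For each pair, $\ell_X$, $\phi_X$ and $D_X$ are admissible functions of $f_X$.*

*Proof.* Every subgradient of an expectation of integrable convex functions is the expectation of a measurable selection of their subgradients [Bertsekas, 1973]. By optimality of $X^\star$, there is therefore $g=g(r,A)\in\partial\ell(rf_{X^\star})$ with $P[gr(f_X-f_{X^\star})]\ge0$ on $\mathcal Q$. Put

$$\phi_X=\ell_{X^\star}+gr(f_X-f_{X^\star}).$$

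Then $D_X\ge0$ and $P\phi_X\ge\mathcal R^\star$. By Assumption 2.2, the supporting lines of $\ell$ have slopes in $[-1,0]$ and intercepts in $[0,1]$. These numbers and their respective differences lie in $[-1,1]$, which proves admissibility. □

## 3 Consistency

We separate the pairs at a level $w$, and write

$$\chi=\mathbf 1\{W\le w\},\qquad G_w=\alpha p(\sqrt p+w).$$

We bound the contribution of the pairs with $W>w$, and then those of $\chi\phi_X$ and $\chi D_X$. All suprema over $X$ are taken on $\mathcal Q$.

### 3.1 Convergence of the Empirical Risk

The first estimate is the usual Rademacher bound with a truncation. Let

$$T(w)=\mathbb E\sup_X(P-U_n)[(1-\chi)(\ell_X-\ell_{X^\star})].$$

**Lemma 3.1.** *For any 1-Lipschitz loss, any $P$ with $\mathbb E\|x\|^2<\infty$, and $0\le w\le w'\le\infty$,*

$$T(w)\lesssim\alpha\sqrt{\frac pn\,\mathbb E[W^2\mathbf 1\{w<W\le w'\}]}+\alpha\,\mathbb E[W\mathbf 1\{W>w'\}].$$

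*Proof.* Pairs with $W>w'$ contribute at most $2\alpha\mathbb E[W\mathbf 1\{W>w'\}]$. For the others, apply (1), symmetrization and the contraction inequality. With independent random signs $\varepsilon_i$, their contribution is at most

$$\frac2m\,\mathbb E\sup_X\Big\langle\sum_{i\le m}\varepsilon_i\mathbf 1\{w<W_i\le w'\}A_i,\ X-X^\star\Big\rangle.$$

Now use Cauchy–Schwarz, $\|X-X^\star\|_F\le\alpha\sqrt{p+1}$ and $\|A_i\|_F\le W_i$. □

To improve on this bound we use positive semidefiniteness. For a finite convex function $V$ on the space of symmetric matrices $\mathrm{diag}(M,c)$, let $\pi_V$ be the probability measure on $\mathcal Q$ with density proportional to

$$e^{-V(X)}(\det X)^p.$$

Part (i) below adapts a standard annealing estimate [Kalai and Vempala, 2006].

**Lemma 3.2.** *(i) $\mathbb E_{\pi_V}V\le\min_{\mathcal Q}V+4p^2$.*

*(ii) Fix a pair, and let $\varphi(X)=\psi(f_X)$ with $\psi$ admissible. Then*

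$$\mathrm{Var}_{\pi_V}\varphi\le\min\Big\{\frac{\alpha^2W^2}p,\ \frac{17\alpha(\sqrt p+W)}p\,\mathbb E_{\pi_V}|\varphi|\Big\}.$$

*Proof.* (i) Subtract a constant so that $\min_{\mathcal Q}V=V(X_0)=0$, and let $Z(t)=\int_{\mathcal Q}e^{-tV}(\det X)^p\,dX$. For $t\ge1$ and $Y\in\mathcal Q$, the point $X=X_0+(Y-X_0)/t$ lies in $\mathcal Q$. It satisfies $tV(X)\le V(Y)$ and $X\succeq Y/t$. This change of variables gives

$$Z(t)\ge t^{-d}Z(1),\qquad d=\tfrac12p(p+1)+1+p(p+1)\le4p^2.$$

Taking the right derivative of $\ln Z$ at $t=1$ proves (i).

(ii) Consider a density proportional to $e^{-\Phi}$ on an open convex set, with $\nabla^2\Phi\succ0$. The variance inequality of [Brascamp and Lieb, 1976] states that

$$\mathrm{Var}\,\varphi\le\mathbb E\langle(\nabla^2\Phi)^{-1}\nabla\varphi,\nabla\varphi\rangle.$$

The Hessian of $-\ln\det X$ is the map $H\mapsto X^{-1}HX^{-1}$. Hence every Lipschitz $\varphi$ satisfies

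$$\mathrm{Var}_{\pi_V}\varphi\le p^{-1}\,\mathbb E_{\pi_V}\|X^{1/2}\nabla\varphi\,X^{1/2}\|_F^2.\tag{4}$$

For nonsmooth $V$, this follows by mollifying $V$ and using uniform convergence on $\mathcal Q$.

For $\varphi=\psi(f_X)$ and $u=z^TMz$, the norm in (4) is almost everywhere $|\psi'(f_X)|\sqrt{u^2+c^2}$. It is at most $\alpha W$, which gives the first bound. Since $u+c\le|f_X|+2\alpha$, it is also at most $|\varphi|+3\alpha$, by (3).

Let $\varphi_1$ be $\varphi$ clipped to $[-t,t]$, where $t=4\alpha/\sqrt p$. The gradient of $\varphi-\varphi_1$ vanishes almost everywhere on $\{|\varphi|\le t\}$. Applying (4) to this difference, and then (3), gives

$$\begin{aligned}\mathrm{Var}\,\varphi&\le2\mathbb E\varphi_1^2+\frac2p\,\mathbb E\big[(2\varphi^2+18\alpha^2)\mathbf 1\{|\varphi|>t\}\big]\\&\le\Big(2t+\frac{8\alpha W}p+\frac{36\alpha^2}{pt}\Big)\mathbb E|\varphi|.\end{aligned}$$

Substituting $t$ gives the second bound. □

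We bound the tangent part by an offset complexity in the sense of [Liang *et al.*, 2015], with an absolute value in place of their square. A similar penalty appears in the regret bound of [Sakaue, 2026].

**Lemma 3.3.** *For $\eta>0$, the variable*

$$Y_1=\sup_X\big[(P-U_n)\chi\phi_X-\eta(P+U_n)\chi|\phi_X|\big]$$

*satisfies $\mathbb EY_1\lesssim G_w/(\eta n)$.*

*Proof.* Let $\phi_i(X)$ be the value of $\chi\phi_X$ on the $i$th disjoint pair. Use (1), introduce an independent copy of the sample, and swap corresponding pairs at random. The penalty is invariant under the swaps, so

$$\mathbb EY_1\le\frac2m\,\mathbb E\sup_X\sum_i(\varepsilon_i\phi_i-\eta|\phi_i|).$$

Realize $\varepsilon_i$ as the signs of independent standard Gaussians $g_i$, and put $\eta'=\eta\,\mathbb E|g_1|$. By Jensen's inequality, it suffices to show, for fixed pairs, that

$$\mathbb E\sup_XH\lesssim G_w/\eta',\qquad H=\sum_i(g_i\phi_i-\eta'|\phi_i|).$$

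The function $H$ is concave in $X$. Take $\beta=\eta'p^2/(17G_w)$ and $\pi=\pi_{-\beta H}$. Gaussian integration by parts and Lemma 3.2(ii) give

$$\mathbb E[g_i\,\mathbb E_\pi\phi_i]=\beta\,\mathbb E\,\mathrm{Var}_\pi\phi_i\le\eta'\,\mathbb E\,\mathbb E_\pi|\phi_i|.$$

Thus $\mathbb E\,\mathbb E_\pi H\le0$. Lemma 3.2(i) now yields $\mathbb E\sup_XH\le4p^2/\beta=68G_w/\eta'$. □

For the nonnegative remainder, a comparison up to a constant factor is enough. We use random projections, as in margin bounds [Arriaga and Vempala, 2006], with a different rank at each scale.

**Lemma 3.4.** *If $1\le w\le5n/p$, then $Y_2=\sup_X(P-16U_n)\chi D_X$ satisfies $\mathbb EY_2\lesssim G_w\ln^2n/n$.*

*Proof.* By (1), we may replace $U_n$ with $P_m$. For each scale $\gamma=2^j\alpha/n\le\alpha w$, $j=0,1,\dots$, put

$$\delta=\tfrac1{32}\min\{1,\gamma/\alpha\},\qquad k_\gamma=\min\{p,\lceil8\delta^{-2}\ln(2n)\rceil\}.$$

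Take a net of mesh $\delta\sqrt{\alpha/p}/(2w)$ inside the Frobenius ball of radius $\sqrt{\alpha p}$ in $\mathbb R^{p\times k_\gamma}$, and a net of mesh $\delta\alpha$ in $[0,\alpha]$. Let $\mathcal N_\gamma$ consist of the matrices $\mathrm{diag}(LL^T,\tilde c)$ with $L$ and $\tilde c$ in these nets. By the volumetric bound we may take $\ln|\mathcal N_\gamma|\lesssim pk_\gamma\ln n$.

Fix the sample and $X\in\mathcal Q$. We first find $\tilde X\in\mathcal N_\gamma$ such that

$$|f_{\tilde X}-f_X|\le\delta(|f_X|+3\alpha)\tag{5}$$

on $\{W\le w\}$, except on a set of $(P+2P_m)$-measure at most $3/n$.

For a $p\times k$ matrix $S$ of independent signs, a fixed vector $b$ and $\delta\le1/2$, we have [Achlioptas, 2003]

$$\Pr\big\{\big|\|S^Tb\|^2/k-\|b\|^2\big|>\delta\|b\|^2\big\}\le2e^{-k\delta^2/8}.$$

If $k_\gamma<p$, averaging over $S$ therefore gives a matrix $L=M^{1/2}S/\sqrt{k_\gamma}$ for which

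$$\big|\|L^Tz\|^2-z^TMz\big|\le\delta z^TMz$$

outside a set of the stated measure. If $k_\gamma=p$, take $L=M^{1/2}$. In both cases $\|L\|_F^2\le\alpha p$. Rounding $L$ and $c$ to the nets changes the decision function by at most $2\delta\alpha$ on $\{W\le w\}$. Since $z^TMz\le|f_X|+\alpha$, this proves (5).

Inequality (5) also implies $|f_{\tilde X}-f_X|\le2\delta(|f_{\tilde X}|+3\alpha)$. Using supporting lines at $f_X$ and at $f_{\tilde X}$, together with (3), we obtain

$$D_{\tilde X}\ge(1-\delta)D_X-4\delta\alpha,\qquad D_X\ge(1-2\delta)D_{\tilde X}-8\delta\alpha.$$

Hence, wherever (5) holds, $D_X>2\gamma$ implies $D_{\tilde X}>\gamma$, which implies $D_X>\gamma/2$. It follows that

$$P\{\chi D_X>2\gamma\}\le2P_m\{\chi D_X>\gamma/2\}+\Xi_\gamma+3/n,\tag{6}$$

where $\Xi_\gamma=\max_{\tilde X\in\mathcal N_\gamma}(P-2P_m)\{\chi D_{\tilde X}>\gamma\}$.

For any event $B$, we have $\mathbb E\exp\{m(PB/2-P_mB)\}\le1$, because $1-e^{-1}\ge1/2$. Consequently,

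$$\mathbb E\Xi_\gamma\le\frac{2\ln|\mathcal N_\gamma|}m\lesssim\frac{pk_\gamma\ln n}n.$$

Every number $t\in[0,2\alpha w]$ satisfies

$$t\le2\alpha/n+\sum_\gamma2\gamma\mathbf 1\{t>2\gamma\},\qquad\sum_\gamma\gamma\mathbf 1\{t>\gamma/2\}\le4t.$$

Multiplying (6) by $2\gamma$ and summing thus gives

$$\mathbb EY_2\lesssim\frac{\alpha w}n+\frac{p\ln n}n\sum_\gamma\gamma k_\gamma.$$

The ranges $\gamma\le\alpha/\sqrt p$, $\ \alpha/\sqrt p<\gamma\le\alpha$ and $\gamma>\alpha$ contribute at most $2\alpha\sqrt p$, $\ C\alpha\sqrt p\ln n$ and $C\alpha w\ln n$ to the last sum, respectively. □

### 3.2 Consistency of the Learned Metric

**Theorem 3.5.** *Under Assumptions 2.1 and 2.2, if $n\ge N$, every empirical risk minimizer satisfies*

$$\mathbb E\,\mathcal E(\hat X)\lesssim\Big(\frac Nn\Big)^{1/\tau}+\frac{N\ln^2n}n.\tag{7}$$

*The second term can be omitted if $s\le2$, if $\alpha\le\sqrt p$, or if $n\ge N\ln^4n$.*

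*Proof.* Write $\mathcal E=\mathcal E(\hat X)$. Since $\hat{\mathcal R}(\hat X)\le\hat{\mathcal R}(X^\star)$,

$$\mathcal E\le(P-U_n)(\ell_{\hat X}-\ell_{X^\star}),\tag{8}$$

and in particular $\mathbb E\mathcal E\le T(0)$.

If $s\le2$, Lemma 3.1 with $w'=(n/p)^{1/s}$ gives

$$T(0)\lesssim\alpha\sqrt{p(w')^{2-s}/n}+\alpha(w')^{1-s}=2\alpha(p/n)^{1/s'}\le2(N/n)^{1/\tau}.$$

If $s>2$ and $\alpha\le\sqrt p$, the choice $w'=\infty$ gives $T(0)\lesssim\alpha\sqrt{p/n}\le\sqrt{N/n}$.

It remains to treat $s>2$ and $\alpha>\sqrt p$. Take $w=w_0$. Then $N\le G_w\le5N$ and $pw\le5n$, and (2) and Lemma 3.1 give $T(w)\lesssim\sqrt{N/n}$. Write $\phi=\phi_{\hat X}$ and $D=D_{\hat X}$. Since $(P-U_n)\chi\ell_{X^\star}$ has mean zero, (8) gives

$$\mathcal E\le(P-U_n)\chi\phi+(P-U_n)\chi D+Y_0,\qquad\mathbb EY_0\le T(w).$$

From $\chi|\phi|\le\ell_{\hat X}+\chi D$ and $P\chi D\le\mathcal E$, we get

$$(P+U_n)\chi|\phi|\le\mathcal R^\star+\hat{\mathcal R}(X^\star)+2\mathcal E+U_n\chi D.$$

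Therefore, for $0<\eta\le1/128$,

$$\begin{aligned}\mathcal E&\le Y_0+Y_1+\eta\big(\mathcal R^\star+\hat{\mathcal R}(X^\star)+2\mathcal E\big)+P\chi D-\tfrac12U_n\chi D\\&\le Y_0+Y_1+\tfrac1{32}Y_2+\eta\big(\mathcal R^\star+\hat{\mathcal R}(X^\star)\big)+\big(\tfrac1{64}+\tfrac{31}{32}\big)\mathcal E.\end{aligned}$$

Rearranging and applying Lemmas 3.3 and 3.4 yields

$$\mathbb E\mathcal E\lesssim T(w)+\eta\mathcal R^\star+\frac{G_w}{\eta n}+\frac{G_w\ln^2n}n.$$

Choose $\eta=\sqrt{N/n}/128$ and use $\mathcal R^\star\le1$ to obtain (7). When $n\ge N\ln^4n$, its first term dominates. □

For fixed $p$ and $\alpha$, a second moment already suffices for the conclusion of Bian and Tao, for every nonnegative convex loss of at most linear growth. Indeed, such a loss is Lipschitz. Letting $n\to\infty$ and then $w'\to\infty$ in Lemma 3.1 gives $\mathbb E\mathcal E(\hat X)\to0$. By continuity and compactness, $\hat X$ converges in probability to the set of minimizers of $\mathcal R$ on $\mathcal Q$. Qualitative statements of this kind are classical [Bose, 1998].

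### 3.3 Optimality of the Rate

Let $|\mathcal Y|\ge2$, and define the minimax excess risk

$$\mathfrak M_n=\inf_{\tilde X}\sup_{P\in\mathcal P_s}\mathbb E\,\mathcal E(\tilde X),$$

where the infimum is over all estimators with values in $\mathcal Q$, possibly randomized.

**Theorem 3.6.** *Let $\ell$ be the hinge, smoothed hinge or log loss. If $p\ge3$ and $1\le\Gamma\le\alpha/5000$, then*

$$\mathfrak M_n\ge C^{-1}\min\{1,(N_\Gamma/n)^{1/\tau}\}-\ell(\Gamma),\qquad N_\Gamma=p\alpha\min\{\alpha/\Gamma,\sqrt p\}+p\alpha^{s'}.$$

The proof uses a hypercube prior, as in Assouad's method. It balances frequent examples with small losses against rare examples with large losses, an idea used for logistic regression in [Hazan *et al.*, 2014]. Here we cannot prescribe the distribution of pairs, since any two points of the support form a pair. We therefore construct one class first and choose the other to cancel its gradient.

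*Proof.* All three losses are nonincreasing. The function $g=-\ell'$ takes values in $[1/3,1]$ on $[0,1/2]$, and $g(0)\ge1/2$. Also, with $b_\ell=1,\ 1/2,\ 0$ respectively, the difference $\ell(v)-(b_\ell-v)$ is nonnegative, and is at most $\ell(\Gamma)$ for $v\le-\Gamma$.

**Stage 1: the first class.** Let $k$ be an integer with $1\le k\le(p-1)/2$ and $5000\Gamma\sqrt k\le\alpha$. Put $h=k\lfloor(p-1)/(2k)\rfloor\ge p/6$. Choose orthonormal vectors $e,a_1,\dots,a_h,b_1,\dots,b_h$, and let $\Pi$ be the projection onto the span of the $a_i$ and $b_i$.

Split $\{1,\dots,h\}$ into blocks of size $k$. Let $\mathcal I$ be the set of the $hk$ index pairs $(i,j)$ lying in a common block. For $\sigma\in\{\pm1\}^{\mathcal I}$ and $0<\delta\le1/2$, define a random unit vector $v$ by

$$\Pr\Big\{v=\frac{\varepsilon a_i+\varepsilon'b_j}{\sqrt2}\Big\}=\frac{1-\delta\varepsilon\varepsilon'\sigma_{ij}}{4hk},\qquad(i,j)\in\mathcal I,\quad\varepsilon,\varepsilon'=\pm1.$$

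It has mean zero, and its second moment matrix $\Sigma_\sigma$ satisfies

$$\langle\Sigma_\sigma,M\rangle=\frac{\langle\Pi,M\rangle}{2h}-\delta J_\sigma(M),\qquad J_\sigma(M)=\frac1{hk}\sum_{\mathcal I}\sigma_{ij}a_i^TMb_j.\tag{9}$$

We use unnormalized weights, and the weight of an ordered pair is the product of the two weights. Put $\lambda=1/10$. Class 1 consists of the points $\mathsf O=0$ and $\mathsf S=\lambda e$, each of weight 1, and a cluster $\mathsf R$ of total weight $q$, distributed as $te+\kappa v$. We use two designs.

- Design A has $\kappa=\lambda/4$, $\ t=(\lambda^2-\kappa^2+\kappa^2/\sqrt k)^{1/2}$ and $q=\sqrt k/\alpha$.
- Design B, for $s<\infty$, has $k=1$, $\ t=0$, $\ \kappa^2=w$ and $q=w^{-s}/10$, where $w\ge\alpha^{1/(s-1)}$.

The number $\Lambda=q\kappa^2\alpha/\sqrt k$ equals $1/1600$ in design A and $\alpha w^{1-s}/10\le1/10$ in design B. In both designs $q\le1/5000$.

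Call the $\mathsf{OR}$ pairs *sloped*, in either order. In design B, also call the $\mathsf{SR}$ pairs and the pairs of distinct points of $\mathsf R$ sloped.

**Stage 2: the second class.** Consider the sloped pairs with their own weights, and the $\mathsf{OS}$ pairs with their weights multiplied by $g(0)$. Let $F$ be the total of these weights, and let $H_\sigma$ be the corresponding weighted sum of $zz^T$. Then $1\le F\le3$. Moreover, $F$ does not depend on $\sigma$, since two independent copies of $v$ coincide with probability $(1+\delta^2)/(4hk)$.

Since $\mathbb Ev=0$, we have $H_\sigma=Ft_1^2ee^T+q'\kappa^2\Sigma_\sigma$, where $t_1>0$ and

$$\begin{aligned}\text{A:}\quad&Ft_1^2=2g(0)\lambda^2+2qt^2,&&q'=2q,\\\text{B:}\quad&Ft_1^2=(2g(0)+2q)\lambda^2,&&q'=4q+2q^2.\end{aligned}$$

Put $\kappa_1=\kappa\sqrt{q'/F}$. In both designs, $\frac{15}{16}\lambda^2\le t_1^2\le\lambda^2$ and $\kappa_1\le\lambda/4$. Define

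$$v_0=\frac\alpha2(t_1^2+\kappa_1^2-\lambda^2)=\frac\alpha{2F}(\mathrm{tr}\,H_\sigma-F\lambda^2).$$

Every sloped pair has $\|z\|\ge\lambda$, so $v_0\ge0$. In design A we have $v_0=\Lambda/F$, and in design B we have $v_0\le\alpha\kappa_1^2/2\le3\Lambda$. Thus $v_0\le1/2$.

Class 2 is a cluster $\mathsf T$ of total weight $F/(2g(v_0))$, distributed as $-t_1e+\kappa_1v'$, where $v'$ is uniform on $\{\pm a_i,\pm b_i:i\le h\}$. The total weight $Z$ of both classes lies in $[2,7]$ and does not depend on $\sigma$. Dividing by $Z$ gives a distribution $P_\sigma$, with risk $\mathcal R_\sigma$ and excess risk $\mathcal E_\sigma$.

All points have norm at most $1/2$, except those of $\mathsf R$ in design B, where $q\kappa^{2s}=1/10$. Hence $P_\sigma\in\mathcal P_s$.

**Stage 3: an affine lower bound on the risk.** Bound $\ell$ below by its tangent at $0$ on $\mathsf{OS}$ pairs, and by its tangent at $v_0$ on $\mathsf{OT}$ pairs. Use the lower bound $b_\ell-rf_X$ on sloped pairs, and $0$ on all other pairs. This gives an affine function $\underline{\mathcal R}_\sigma\le\mathcal R_\sigma$. By (9), its linear part is

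$$\frac1{Z^2}\Big[\langle H_\sigma,M\rangle-Fc-F\Big(\Big\langle t_1^2ee^T+\frac{\kappa_1^2\Pi}{2h},M\Big\rangle-c\Big)\Big]=-\omega J_\sigma(M),$$

where $\omega=q'\kappa^2\delta/Z^2$.

There is an absolute $K\ge1$ such that a $k\times k$ matrix of independent signs has spectral norm at most $K\sqrt k$ with probability at least $1/2$ [Vershynin, 2018, Theorem 4.4.5]. Let $\mathcal I_\sigma\subseteq\mathcal I$ be the union of the blocks on which $\sigma$ obeys this bound. Put $\xi=\alpha/(8K\sqrt k)$ and

$$M_\sigma=\frac\alpha2I+\xi\sum_{\mathcal I_\sigma}\sigma_{ij}(a_ib_j^T+b_ja_i^T),\qquad X_\sigma=\mathrm{diag}(M_\sigma,\alpha\lambda^2/2).$$

Then $\frac38\alpha I\preceq M_\sigma\preceq\frac58\alpha I$, so $X_\sigma\in\mathcal Q$. We check each type of pair at $X_\sigma$.

- On $\mathsf{OS}$ and $\mathsf{OT}$ pairs, $rf$ equals $0$ and $v_0$, respectively. The tangent bounds are therefore exact.
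- Sloped pairs in design A have $-f\ge\kappa^2(\alpha/(2\sqrt k)-\xi)\ge3\alpha/(12800\sqrt k)\ge\Gamma$.
- Sloped pairs in design B, and the dissimilar pairs $\mathsf{ST}$ and $\mathsf{RT}$, have $\|z\|\ge1.9\lambda$. Hence $f\le-\Gamma$.
- All remaining pairs are similar and have $\|z\|\le\lambda/2$. Hence $f\ge\Gamma$.

Thus $\mathcal R_\sigma(X_\sigma)\le\underline{\mathcal R}_\sigma(X_\sigma)+\ell(\Gamma)$, and every $X\in\mathcal Q$ satisfies

$$\mathcal E_\sigma(X)\ge\omega\,[J_\sigma(M_\sigma)-J_\sigma(M)]-\ell(\Gamma).\tag{10}$$

**Stage 4: the information in the sample.** Draw $\sigma$ uniformly, so that $\mathbb EJ_\sigma(M_\sigma)\ge\xi/2$. Set

$$\iota=\tfrac12(32K)^{-2},\qquad\delta=\min\big\{1/2,\sqrt{\iota hk/(nq)}\big\}.$$

Let $\Delta_{ij}$ be the sum of $-\varepsilon\varepsilon'$ over the sample points from $\mathsf R$ with index $(i,j)$. The likelihood factors over $\mathcal I$, and the posterior mean of $\sigma_{ij}$ is

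$$\bar\sigma_{ij}=\tanh(\Delta_{ij}\,\mathrm{artanh}\,\delta).$$

Since $\Delta_{ij}$ is an integer, $|\bar\sigma_{ij}|\le\delta|\Delta_{ij}|$. With $\nu=nq/(Zhk)$, we have $\mathbb E\Delta_{ij}^2\le\nu+\nu^2\delta^2$. Hence $\mathbb E\bar\sigma_{ij}^2\le\iota+\iota^2\le2\iota$.

The metric $\tilde M$ returned by any estimator satisfies $\sum_{\mathcal I}(a_i^T\tilde Mb_j)^2\le\alpha^2h$. Conditioning on the sample and applying Cauchy–Schwarz gives

$$\mathbb EJ_\sigma(\tilde M)\le\alpha\sqrt{2\iota/k}=\xi/4.$$

By (10),

$$\mathfrak M_n+\ell(\Gamma)\ge\omega\xi/4\gtrsim\Lambda\min\big\{1,\sqrt{pk/(nq)}\big\}.\tag{11}$$

In design A, take $k=\lfloor\min\{(p-1)/2,(\alpha/(5000\Gamma))^2\}\rfloor$. The right side of (11) then has order

$$\min\Big\{1,\sqrt{p\alpha\min\{\alpha/\Gamma,\sqrt p\}/n}\Big\}.$$

In design B, it has order $\alpha w^{1-s}\min\{1,\sqrt{pw^s/n}\}$. Take $w=\alpha^{1/(s-1)}$ if $s\ge2$, and $w=\max\{\alpha^{1/(s-1)},(n/p)^{1/s}\}$ if $s<2$. Both choices give $\min\{1,(p\alpha^{s'}/n)^{1/\tau}\}$.

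The first summand of $N_\Gamma$ dominates when $s=\infty$, and the second dominates when $s\le2$. For $2<s<\infty$, take the better of the two designs. □

For the hinge and smoothed hinge losses, $\ell(1)=0$. Hence $\mathfrak M_n\gtrsim\rho_n$ for all $p\ge3$ and $\alpha\ge5000$. Letting $s\downarrow1$ also shows that, for these losses, a bound on the second moment alone gives no uniform rate.

For the log loss, $\ell(\Gamma)\le e^{-\Gamma}$, and we take $\Gamma$ to be a large multiple of $\ln n$. This gives $\mathfrak M_n\gtrsim\rho_n$ when $\alpha\ge C\sqrt p\ln n$, and $\mathfrak M_n\gtrsim\rho_n/\sqrt{\ln n}$ when $\alpha\ge C\ln n$.

## 4 Example Algorithms

### 4.1 An Averaged Metric

The second term of (7) can be removed by averaging over metrics. The analysis is a leave-one-out stability argument; related arguments for Gibbs measures appear in [Gopi *et al.*, 2022].

**Algorithm 1**

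1. If $n<N$, return $0$.
2. Otherwise, if $s\le2$ or $\alpha\le\sqrt p$, return $\hat X$.
3. Otherwise, let $\ell_1,\dots,\ell_m$ be the losses on the disjoint pairs. Set $\eta=\sqrt{N/n}$, $\ \beta=\eta p^2/(17G_{w_0})$ and $V=\beta\sum_{i\le m}\ell_i$. Return the mean of $\pi_V$.

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, the output $\bar X$ of Algorithm 1 satisfies $\mathbb E\,\mathcal E(\bar X)\lesssim\rho_n$.*

*Proof.* The first two cases follow from $\mathcal R(0)\le1$ and Theorem 3.5. In the third, introduce an independent pair with loss $\ell_{m+1}$, and put

$$a(t)=\mathbb E_{\pi_{V+t\ell_{m+1}}}\ell_{m+1},\qquad0\le t\le\beta.$$

By convexity, $\mathbb E\mathcal R(\bar X)\le\mathbb Ea(0)$. The quantity $-a'(t)$ is the variance of $\ell_{m+1}$ under $\pi_{V+t\ell_{m+1}}$, so Lemma 3.2(ii) applies.

If the new pair has $W\le w_0$, then $-a'\le(\eta/\beta)a$, and so $a(0)\le e^\eta a(\beta)$. Otherwise, $a(0)\le a(\beta)+\beta\alpha^2W^2/p$. By (2) and $G_{w_0}\ge5p\alpha^{s'}$,

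$$\mathbb Ea(0)\le e^\eta\,\mathbb Ea(\beta)+\eta.$$

At $t=\beta$, the measure is symmetric in the $m+1$ pairs. Exchangeability and Lemma 3.2(i) give

$$\mathbb Ea(\beta)\le\mathcal R^\star+\frac{4p^2}{\beta(m+1)}\le\mathcal R^\star+C\eta.$$

The claim follows because $\eta\le1$ and $\mathcal R^\star\le1$. □

**Corollary 4.2.** *Let $p\ge3$.*

*(i) We have $\mathfrak M_n\asymp\rho_n$ for the hinge and smoothed hinge losses if $\alpha\ge5000$, and for the log loss if $\alpha\ge C\sqrt p\ln n$.*

*(ii) Fix $s$, and let $p$ and $\alpha$ vary with $n$, with $\alpha\to\infty$. For each of the three losses, $\mathfrak M_n\to0$ if and only if $N/n\to0$.*

*Proof.* Part (i) and sufficiency in (ii) follow from Theorems 3.6 and 4.1. Suppose that $N/n\ge\epsilon$ along a subsequence, where $0<\epsilon\le1$. Since $N_\Gamma\ge N/\Gamma$, Theorem 3.6 eventually gives $\mathfrak M_n\ge C^{-1}(\epsilon/\Gamma)^{1/\tau}-e^{-\Gamma}$ along it. This is a positive constant for a sufficiently large fixed $\Gamma$. □

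In fixed dimension, uniform consistency is therefore possible exactly when the growing bound satisfies $\alpha=o(n^{1-1/s})$.

### 4.2 The Case of an Unknown Bound

Standard hold-out selection removes the need for a prior bound on the best metric. Write $\mathcal R^\star(\alpha)$ and $\rho_n(\alpha)$ to show the dependence on $\alpha$. Put $\epsilon_a=C_1(a^{s'}\ln n/n)^{1/\tau}$, where $C_1\ge1$ is a sufficiently large absolute constant.

**Algorithm 2**

1. For each $a\in\{1,2,4,\dots\}$ with $\epsilon_a\le1/2$, run Algorithm 1 with bound $a$ on the first $\lfloor n/2\rfloor$ examples, obtaining $\bar X_a$. If there is no such $a$, return $0$.
2. Let $\check{\mathcal R}$ be the average loss on $m'=\lfloor n/4\rfloor$ disjoint pairs of the remaining examples.
3. Return the candidate that minimizes $(1+\check{\mathcal R}(\bar X_a))/(1-\epsilon_a)$.

**Theorem 4.3.** *Under Assumptions 2.1 and 2.2, for $n\ge8$, the output $\check X$ of Algorithm 2 satisfies*

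$$\mathbb E\mathcal R(\check X)\le\inf_{\alpha\ge1}\Big\{\mathcal R^\star(\alpha)+C\rho_n(\alpha)+C\min\big\{1,(\alpha^{s'}\ln n/n)^{1/\tau}\big\}\Big\}.$$

*If $p\ge\ln n$, the last term is absorbed by the second.*

*Proof.* Condition on the first half of the sample, and fix a candidate $X=\bar X_a$. Put $\theta=\min\{s,2\}$, so that $1-1/\theta=1/\tau$, and let $L=(P\ell_X^\theta)^{1/\theta}$.

If $s\le2$, then (3) gives $L\le10a$. If $s\ge2$, splitting at $W=5a^{s'-1}$ and using (2) gives $L^2\le10a^{s'}\mathcal R(X)+100a^{s'}$. In both cases $L\le10a^{s'/\tau}(1+\mathcal R(X))$.

Since $e^{-t}\le1-t+t^\theta$ for $t\ge0$, every $\zeta>0$ satisfies

$$\mathbb E\exp\{\zeta m'(\mathcal R(X)-\check{\mathcal R}(X))\}\le\exp(m'\zeta^\theta L^\theta).$$

By Markov's inequality, with probability at least $1-n^{-3}$,

$$\mathcal R(X)-\check{\mathcal R}(X)\le2L(3\ln n/m')^{1/\tau}\le\epsilon_a(1+\mathcal R(X)).$$

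On this event, the selection criterion is an upper bound on $1+\mathcal R(X)$. Every candidate has $a\le n$, so there are at most $n$ candidates, each with risk at most $10n$. Hence, for every candidate index $a$,

$$1+\mathbb E\mathcal R(\check X)\le(1+2\epsilon_a)\big(1+\mathbb E\mathcal R(\bar X_a)\big)+C/n.\tag{12}$$

Given $\alpha\ge1$, let $a$ be the power of two in $[\alpha,2\alpha)$. If $\epsilon_a\le1/2$, the claim follows from (12) and Theorem 4.1, since $\mathcal R^\star(a)\le\mathcal R^\star(\alpha)$, $\ \rho_n(a)\le2\rho_n(\alpha)$ and $\epsilon_a\le2\epsilon_\alpha$.

Otherwise $\epsilon_\alpha>1/4$, and it suffices to show that $\mathbb E\mathcal R(\check X)\le C$. This follows from (12) with $a=1$, or from $\mathcal R(0)\le1$ if there is no candidate. □

## 5 Conclusion

We have replaced the consistency theorem of Bian and Tao with matching upper and lower bounds in the sample size, the dimension and the bound on the metric, under every moment condition above the second. Their estimator attains the optimal rate without regularization and without knowing which moments exist, once $n\ge N\ln^4n$. Two questions remain open. We do not know whether every empirical minimizer is optimal for $N\le n\le N\ln^4n$, although Algorithm 1 is. For the log loss with small $\alpha$, curvature can give faster rates, and our lower bound does not settle that regime.
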